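# The sample Fréchet mean of graphs for the full adjacency spectrum: an inverse eigenvalue theorem and an asymptotically optimal algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging graphs in the adjacency spectral distance amounts to finding the simple graph whose spectrum is nearest to a given vector. We solve this problem to leading order, for all $n$ eigenvalues and at every density. Adjacency matrices are the symmetric zero-diagonal solutions of the entrywise equation $M\circ M=M$. We prove that solving this equation only approximately, in operator norm, produces asymptotically no new spectra once the average degree diverges. The proof yields a polynomial-time algorithm that finds an asymptotically optimal Fréchet mean of any sample of graphs. In contrast, if the communities of the output are also prescribed, the limiting optimum of the nearest-spectrum problem is uncomputable.

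## 1. Introduction.

Ferguson and Meyer [1] proposed to average graphs by taking their Fréchet mean for the $\ell_2$ distance between adjacency spectra. Their analysis keeps a fixed number $c$ of leading eigenvalues and assumes a density $n^{-2/3}\ll\rho\ll1$.

The truncation discards most of the distance. In a sparse stochastic block model, the leading eigenvalues carry only a fraction $O(\rho)$ of the squared norm of the spectrum. To treat the rest, one has to know which vectors in $\mathbb R^n$ are close to spectra of unweighted graphs, and how to build those graphs. This paper answers both questions.

The argument has two parts: (1) a spectrum splits into the eigenvalues of a block model and those of many small real matrices; (2) any family of small matrices compatible with the sizes and variances of the blocks can replace the random noise of the model.

## 2. State of the Art.

For the full distance, Ferguson and Meyer [2] bound the number of edges of the mean. They point out that its spectrum would be the average spectrum if graph spectra formed a convex set. Meyer [3] constructs weighted barycentres for a Laplacian distance, with guarantees for balanced block models. We know of no earlier asymptotically optimal algorithm for arbitrary samples.

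Dense graph limits determine the eigenvalues of order $n$ [4]. They miss the bulk, whose $\ell_2$ norm is typically also of order $n$. Even the existence at each density of a bulk of nearly constant modulus was posed as a conjecture by Nikiforov [5, Conjecture 5]. The Fréchet problem requires more: several blocks with different densities, and eigenvalues on unboundedly many scales at once.

Several ideas below are borrowed.

- The splitting of a matrix by eigenvalue size follows spectral regularity [6].
- Replacing a large matrix by copies of a bounded one follows a compactness observation of Alon for bounded-degree graphs (see [4]).
- Placing small matrices along a design and separating them by orthogonal modulations comes from Steiner frames [7].
- Flattening a nearly two-valued function by quadratic phases, and packing its frequencies by a hypergraph matching, is inspired by the construction of flat Littlewood polynomials [8].
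- The outer loop of the algorithm is Levin's universal search [10].

## 3. Main Contributions.

Theorem 1 characterizes the spectra of graphs of diverging average degree up to vanishing relative error. Theorem 2 and Corollary 1 compute the sample Fréchet mean to leading order, with no assumption on the sample. Corollary 2 gives a condition under which its spectrum is the average spectrum, and Example 1 shows that this can fail. Theorem 3 proves that the bulk spectra compatible with a given block model have no effective description.

## 4. Notations.

We identify a simple graph with its adjacency matrix $A$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\circ$ for the entrywise product. We put $e(x)=e^{2\pi ix}$. The vector $\sigma(X)$ lists the eigenvalues $\lambda_j(X)$ in decreasing order.

For finite lists of reals, $\alpha\sqcup\beta$ is their union with multiplicities. The distance $d(\alpha,\beta)$ is the least Euclidean distance after appending zeros and reordering.

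**Definition 1 (Tiles and mosaics).** A *labelled matrix* $X$ is a real symmetric matrix whose indices carry labels. Let $n_i(X)$ be the number of indices labelled $i$, and $e_{ij}(X)$ the sum of squares of the entries in block $(i,j)$. A *tile* is a labelled matrix with zero diagonal. A *$K$-mosaic* is a direct sum of tiles of order at most $K$. Its *mesh* is the largest Frobenius norm of its tiles.

### 4.1. Stochastic Block Models

A *block model* $(s,P)$ consists of $s_1,\dots,s_k>0$ and a symmetric $P\in[0,1]^{k\times k}$. Put $v_{ij}=P_{ij}(1-P_{ij})$, and let $\theta(s,P)$ be the spectrum of $(\sqrt{s_is_j}P_{ij})$. When $\sum s_i=1$, let $\bar P$ be the $n\times n$ block-constant matrix with values $P_{ij}$ and block sizes $s_in+O(1)$.

**Definition 2.** A mosaic $Y$ *fits* the model at size $\mu$ if
$$n_i(Y)\le s_i\mu,\qquad e_{ij}(Y)\le s_is_jv_{ij}\mu^2\qquad(1\le i,j\le k).$$
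Its *deficiency* is $\Delta=\sum_{i,j=1}^k\big(s_is_jv_{ij}\mu^2-e_{ij}(Y)\big)$.

## 5. The sample Fréchet mean

Let $A^{(1)},\dots,A^{(N)}$ be graphs on $n$ vertices, with average spectrum $\bar\lambda$ and average number of edges $\bar m$. A sample Fréchet mean is a graph $A^*$ on $n$ vertices that minimizes
$$F(A)=\frac1N\sum_j\|\sigma(A)-\sigma(A^{(j)})\|^2=\|\sigma(A)-\bar\lambda\|^2+\frac1N\sum_j\|\sigma(A^{(j)})-\bar\lambda\|^2.\tag{1}$$
Thus $\sigma(A^*)$ is a graph spectrum nearest to $\bar\lambda$.

## 6. Approximation of the sample Fréchet mean.

**Theorem 1 (Inverse eigenvalue theorem).** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For every real symmetric $n\times n$ matrix $M$ with zero diagonal, some simple graph $A$ on $n$ vertices satisfies*
$$\|\sigma(A)-\sigma(M)\|\le\varepsilon\|M\|+C_\varepsilon\big(\|M\circ M-M\|_{\rm op}+\sqrt n\big).$$

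*Proof.* See Appendix B.

Consequently, when $\|\lambda\|\gg\sqrt n$, a vector $\lambda$ is within $o(\|\lambda\|)$ of a graph spectrum if and only if it is within $o(\|\lambda\|)$ of $\sigma(M)$ for a zero-diagonal $M$ with $\|M\circ M-M\|_{\rm op}=o(\|M\|)$. The entries of $M$ may be negative, and none needs to be close to $0$ or $1$.

The term $\sqrt n$ is necessary. Half the adjacency matrix of a perfect matching has eigenvalues $\pm1/2$, whereas a graph of about that norm has mostly isolated vertices.

**Theorem 2 (Nearest graph spectrum).** *There are a deterministic polynomial-time algorithm and a sequence $\varepsilon_n\to0$ such that, given any decreasing $\lambda\in\mathbb Q^n$ with $\|\lambda\|\le n$, the algorithm returns a simple graph $\widehat A$ on $n$ vertices with*
$$\|\sigma(\widehat A)-\lambda\|\le\min_A\|\sigma(A)-\lambda\|+\varepsilon_n(\|\lambda\|+\sqrt n).$$

*Proof.* See Appendix C.

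**Corollary 1 (Computation of the mean).** *From any sample one can compute in polynomial time a graph $\widehat A$ with $F(\widehat A)\le F(A^*)+o(\bar m+n)$, uniformly over samples as $n\to\infty$.*

*Proof.* Apply Theorem 2 to an approximation of $\bar\lambda$ within $1/n$. Comparison with the empty graph gives $\|\sigma(A^*)-\bar\lambda\|\le\|\bar\lambda\|\le\sqrt{2\bar m}$. Now use (1). ∎

### 6.1. Summary and Algorithm

For a given bounded template, which includes a block model and a finite set of tile shapes, the procedure is as follows.

1. Solve a linear program for the number of tiles of each shape and scale that best matches $\bar\lambda$.
2. Round these numbers down.
3. Convert the resulting mosaic into a graph by the construction of Appendix B.

An outer loop tries more templates as $n$ grows and keeps the best graph.

**Remark 1.** The proof gives no bound on $C_\varepsilon$ or $\varepsilon_n$, and we make no claim of practical efficiency. Corollary 1 is informative when the spread of the sample spectra is comparable to their norm. For a concentrated sample, a typical member already achieves this accuracy.

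## 7. When the mean has the average spectrum.

For the truncated distance, Theorem 2 of [1] states that the spectrum of the mean is close to the average spectrum. For the full distance in the sparse range, only large negative eigenvalues can prevent this.

**Corollary 2.** *If $\sqrt n\ll\|\bar\lambda\|\ll n$ and $\bar\lambda_n=o(\|\bar\lambda\|)$, then $\|\sigma(A^*)-\bar\lambda\|=o(\|\bar\lambda\|)$.*

*Proof.* See the end of Appendix B.

**Example 1.** Let $1\le t\le n/16$. Take the $t$-fold blow-up of the Petersen graph and the union of four copies of $K_{2t,2t}$, both padded with isolated vertices. The nonzero entries of their average spectrum are
$$t\cdot(\tfrac52,\tfrac32,\tfrac32,\tfrac32,\tfrac12,\tfrac12,-2,-2,-2,-2).$$
Their cubes sum to $-6t^3$, whereas $\operatorname{tr}A^3\ge0$ for every graph. The sum of cubes is Lipschitz on bounded subsets of $\ell_2$. Hence every graph spectrum is at distance at least $c\|\bar\lambda\|$ from $\bar\lambda$, for an absolute $c>0$.

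## 8. Application to Means with Prescribed Communities

As in [3], one may want the output to have a given community structure. Say that graphs $A_n$ *follow* a model with $\sum s_i=1$ if $\|A_n-\bar P\|_{\rm op}=o(n)$. For an integer $q\ge2$, define
$$\kappa_q(s,P)=\sup_{(A_n)\text{ following }(s,P)}\ \limsup_{n\to\infty}\ n^{-3/2}\sum_{j\le n/q}\lambda_j(A_n).$$
Consider a target made of the outliers $n\theta(s,P)$ and a two-valued bulk of order $\sqrt n$ that jumps at index $n/q$. Expanding the square shows that the best limiting squared distance to this target, divided by $n^2$, is an explicit affine function of $\kappa_q$.

**Theorem 3.** *No algorithm computes $\kappa_q(s,P)$ to a requested accuracy from $q$, rational $s$ and algebraic $P$.*

*Proof.* See Appendix D.

## 9. Conclusion.

To leading order, and for diverging degrees, the condition that entries be $0$ or $1$ constrains a spectrum only through averaged second moments. Together with compactness for bounded degrees, this makes the full spectral Fréchet mean asymptotically computable for every sample. We do not know whether $\varepsilon_n$ can be made effective, since Theorem 3 concerns only the problem with prescribed communities.

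# Appendix

Throughout, $\varepsilon$ is small. The symbol $\varepsilon'$ denotes a quantity, changing from line to line, that is bounded by a function of $\varepsilon$ alone tending to $0$ with $\varepsilon$.

## A. Classic Results

The matrix facts below are standard [12] or immediate.

**(A1)** $\|\sigma(X)-\sigma(X')\|\le\|X-X'\|$ (Hoffman–Wielandt). Also $\sum_{ij}|e_{ij}(X)-e_{ij}(X')|\le\|X-X'\|(\|X\|+\|X'\|)$.

**(A2)** For decreasing vectors of equal length, $d(\alpha,\beta)^2=\|\alpha_+-\beta_+\|^2+\|\alpha_--\beta_-\|^2$. Hence $d(\alpha,\beta)\le\|\alpha-\beta\|\le\sqrt2\,d(\alpha,\beta)$. The function $d^2$ is subadditive under $\sqcup$.

**(A3)** If $\operatorname{rank}S\le k$, then $d(\sigma(S+Z),\sigma(S)\sqcup\sigma(Z))\le3\sqrt k\|Z\|_{\rm op}$. Indeed, compressing $Z$ to $\ker S$ changes it by at most $\sqrt{2k}\|Z\|_{\rm op}$.

**(A4)** Deleting, within each label, at most an $\varepsilon$ fraction of the indices, those of smallest row norm, changes $X$ by at most $\sqrt{2\varepsilon}\|X\|$.

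**(A5)** A *rotation* is conjugation by a label-preserving orthogonal matrix. It preserves $\sigma$, the $e_{ij}$, and the traces of the diagonal blocks. If these traces vanish, some rotation has zero diagonal.

**Theorem A (Kahn [9]).** *For all $h$ and $\delta>0$ there is $\beta>0$ with the following property. Suppose a hypergraph with edges of size at most $h$ has nonnegative edge weights that total at most $1$ at each vertex and at most $\beta$ on each pair of distinct vertices. Then it has a matching of size at least $1-\delta$ times the total weight.*

## B. Proof of Theorem 1

Steps 1 and 2 reduce $M$ to a block model and a mosaic. Step 3 constructs nearly two-valued character sums with equal coefficients. Step 4 uses them to turn a mosaic into a graph. Step 5 treats sparse graphs and concludes.

### Step 1: Cutting a matrix into tiles

**Lemma 1.** *For all $k,\varepsilon$ there is $K$ with the following property. Let $X$ have $k$ labels, with all $n_i(X)\ge K$ and all block traces zero. Then some $K$-mosaic $Y$ satisfies $n_i(Y)\le(1-\varepsilon)n_i(X)$, $\|Y\|_{\rm op}\le2\|X\|_{\rm op}$, and*
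$$d(\sigma(X),\sigma(Y))\le\varepsilon'\|X\|,\qquad\sum_{ij}|e_{ij}(X)-e_{ij}(Y)|\le\varepsilon'\|X\|^2.$$

*Proof.* Normalize $\|X\|=1$ and write $n_i=n_i(X)$. Fix an integer $L\ge k+1/\varepsilon$, then $C$ large in terms of $k$ and $L$.

*Separating scales.* Consider the windows $[C^{2j-1},C^{2j+1})$. For some residue class of $j$ modulo $L$, its windows contain no $n_i^{-1/2}$, and the eigenvalues with modulus in them have sum of squares at most $\varepsilon$. List the corresponding centres $C^{2j}$ in decreasing order as $\tau_t$, $t\in\mathbb Z$. Their ratio is $R=C^{2L}$.

Let $F_t$ be spanned by the eigenvectors with $|\lambda|\ge\tau_t$, and let $f_t=\dim F_t$. Then $\sum_t\tau_t^2f_t\le2$. Let $H_t\supseteq F_t$ be the sum of the projections of $F_t$ onto the $k$ label subspaces, so that $\dim H_t\le kf_t$. Let $\Pi_t$ project onto $H_t\ominus H_{t-1}$, and $\Pi_{>t}$ onto $H_t^\perp$.

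Only eigenvalues of modulus below $\tau_t$ contribute to $\Pi_{>t}X$. Splitting them at $\tau_t/C$ gives
$$\Big\|X-\sum_t\Pi_tX\Pi_t\Big\|^2=2\sum_t\|\Pi_{>t}X\Pi_t\|^2\le2\varepsilon+2\sum_t\frac{kf_t\tau_t^2}{C^2}\le3\varepsilon.$$
The $\Pi_t$ preserve the label subspaces. After a rotation, the compressions $X_t=\Pi_tX\Pi_t$ are therefore labelled matrices of order at most $kf_t$, with $\|X_t\|_{\rm op}\le\min(\tau_{t-1},\|X\|_{\rm op})$. For each label, their block traces sum to zero.

*Removing traces.* Fix a label $i$. There is $u$ with $C\tau_u\le n_i^{-1/2}\le\tau_{u-1}/C$. In each $X_t$ we add some zero rows and columns of label $i$, and then subtract a scalar from block $(i,i)$ to make its trace zero.

- For $t<u$, multiply the number of indices of label $i$ by $L$. This adds at most $Lf_{u-1}\le Ln_i/C^2$ indices in all. The squared change is at most $e_{ii}(X_t)/L$.
- For $t>u$, add nothing. The total squared change is at most $n_i\tau_u^2\le C^{-2}$.
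- For $t=u$, add $\lceil\varepsilon n_i\rceil$ indices. The trace is minus the sum of the others, so its modulus is at most $\sqrt{f_{u-1}}+n_i\tau_u\le2\sqrt{n_i}/C$. The squared change is at most $4/(\varepsilon C^2)$.

Do this for all labels and apply (A5). At total cost $\varepsilon'$ we obtain tiles $Z_t$, with at most $(1+3\varepsilon)n_i$ indices of label $i$ in all. They satisfy $\|Z_t\|_{\rm op}\le2\|X_t\|_{\rm op}$ and
$$\sum_t\operatorname{ord}(Z_t)\|Z_t\|_{\rm op}^2\le12kLR^2.\tag{2}$$

*Bounding orders.* To a tile $Z$ with $\|Z\|_{\rm op}\le1$, associate its empirical spectral distribution and the numbers $n_i(Z)/\operatorname{ord}Z$ and $e_{ij}(Z)/\operatorname{ord}Z$. With the quadratic Wasserstein metric on distributions, these data lie in a compact space. So for any $\beta>0$, finitely many tiles form a $\beta$-net. Take $K$ much larger than their orders.

If $Z_t\neq0$ has order above $K$, let $T$ be a net tile for $Z_t/\|Z_t\|_{\rm op}$. Replace $Z_t$ by $\lfloor\operatorname{ord}Z_t/\operatorname{ord}T\rfloor$ copies of $\|Z_t\|_{\rm op}T$. Then delete at most $\beta\operatorname{ord}Z_t$ indices per label, so that no label count increases. Discard any $Z_t=0$.

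The squared spectral error and the errors in the $e_{ij}$ are $O_k(\beta)\operatorname{ord}(Z_t)\|Z_t\|_{\rm op}^2$. By (2), they total at most $\varepsilon$ for small $\beta$. Finally, (A4) reduces the label counts to $(1-\varepsilon)n_i$. ∎

### Step 2: Extracting a block model

Consider sequences $(n,\mu)$ with $\mu^2/n\to\infty$. Call such a sequence *dense* if $n/\mu$ is bounded, and *sparse* if $n/\mu\to\infty$.

A *skeleton* consists of a rational block model $(s,P)$ with $k\ge0$ blocks, a finite rational list $\beta$, and an integer $K$. Its spectrum is $\theta=\theta(s,P)\sqcup\beta\sqcup(-\beta)$, and we require $\|\theta\|\le2$. In the dense case we also require that $\beta$ be empty and $\mu\sum s_i\le n$.

A $K$-mosaic $Y$ is *$\varepsilon$-feasible* if it fits $(s,P)$ at size $\mu$ and
$$\Delta\le\varepsilon\mu^2,\qquad\|Y\|^2\le4\mu^2,\qquad\operatorname{ord}Y+\operatorname{length}\theta\le n.$$
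In the sparse case $Y$ may use an extra label $0$, on which Definition 2 imposes nothing.

**Proposition 1.** *Let $M$ run through symmetric zero-diagonal matrices with $\|M\|=\mu$ and $\|M\circ M-M\|_{\rm op}=o(\mu)$. Assume that $M$ has order $n$ in the dense case, and rank at most $n$ in the sparse case. For each $\varepsilon$, along a subsequence, there are a fixed skeleton and $\varepsilon$-feasible mosaics $Y$ of mesh $o(\mu)$ with*
$$d(\sigma(M),\mu\theta\sqcup\sigma(Y))\le\varepsilon\mu.$$

*Proof.* It suffices to obtain $\varepsilon'$ in place of $\varepsilon$. We pass to subsequences freely.

*Large eigenvalues.* Let the $j$th largest eigenvalue modulus of $M/\mu$ converge to $t_j$. Since $\sum t_j^2\le1$, we can choose $R$ with $\sum_{j>R}t_j^2\le\varepsilon$ and $Rt_{R+1}^2\le\varepsilon$, and with $t_R>0$ unless $R=0$.

Split the spectral decomposition as $M=M_1+M_2+X$. Here $M_1$ takes the $R$ eigenvalues of largest modulus, and $M_1+M_2$ takes the first $R_n$. If $R_n\to\infty$ slowly enough, then
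$$R_n=o(\mu),\qquad\|M_2\|^2\le2\varepsilon\mu^2,\qquad\|X\|_{\rm op}=o(\mu).$$

*Degrees.* Let $W=M\circ M$, with row sums $d_x$. Then $\sum d_x=\mu^2$ and $\|W\|_{\rm op}\le2\mu$. In particular $\mu\le2n$ in the dense case.

Put $\rho=(R+1)^2/\varepsilon^2$. By pigeonhole among the pairs $(a,b)=(\rho^{2j},\rho^{2j+1})$, $j\ge1$, fix one for which the indices with $d_x/\mu\in[1/b,1/a]\cup[a,b]$ have $\sum d_x\le\varepsilon\mu^2$. In the dense case, take it with $b\ge n/(\varepsilon\mu)$. The other indices form three sets:
$$H=\{d_x>b\mu\},\qquad U=\{\mu/a<d_x<a\mu\},\qquad L=\{d_x<\mu/b\}.$$

Since $|H|\le\mu/b$ and $|H\cup U|\le a\mu$, the block of $M$ on $H\times(H\cup U)$ has squared norm at most $\|W\|_{\rm op}\,\mu\sqrt{a/b}\le2\mu^2\rho^{-1/2}$. On $L\times(L\cup U)$, Schur's test bounds the operator norm of $W$ by $\mu\rho^{-1/2}$. The same bound holds for $M$, up to $o(\mu)$.

The corresponding two blocks of $M_1$ have rank at most $R$, and $\|M-M_1\|_{\rm op}=(t_{R+1}+o(1))\mu$. So their Frobenius norms are at most $\varepsilon'\mu$. Also, row $x$ of $M_1$ has squared norm at most $d_x$. Therefore
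$$\|M_1-M_1[U,U]-B\|\le\varepsilon'\mu,$$
where $B$ consists of the blocks of $M_1$ between $H$ and $L$. The matrix $B$ is bipartite of bounded rank, so $\sigma(B)/\mu$ converges in $d$ to a list $\beta\sqcup(-\beta)$. In the dense case $\sum_{x\in L}d_x\le\varepsilon\mu^2$, and we replace $B$ by $0$.

*Blocks.* Each of the $R$ unit eigenvectors $u$ defining $M_1$ satisfies $|u(x)|\le\sqrt{d_x}/|\lambda|=O(\mu^{-1/2})$ on $U$. Round the numbers $\sqrt\mu\,u(x)$ to a fine fixed grid. This partitions $U$ into boundedly many classes. It also puts $M_1[U,U]$ within $\varepsilon\mu$ of a block-constant matrix $S$ with bounded entries.

In the dense case, add the complement of $U$ as a class, and merge classes of size $o(\mu)$ into a larger one. In the sparse case, give label $0$ to that complement and to the classes of size $o(\mu)$. Either operation changes $S$ by $o(\mu)$. We are left with classes $V_1,\dots,V_k$ such that $|V_i|/\mu\to s_i>0$.

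Let $P_{ij}$ be the limiting average of $M$ on $V_i\times V_j$. Let $\widetilde P$ equal $P_{ij}$ there and zero elsewhere. Averaging over these blocks is an orthogonal projection that fixes $S$, kills $B$, and sends $X$ to a matrix of norm $o(\mu)$. Since $\|M-S-B-X\|\le\varepsilon'\mu$, it follows that $\|\widetilde P-S\|\le\varepsilon'\mu$. Hence
$$\|M-\widetilde P-B-X\|\le\varepsilon'\mu,\qquad d(\sigma(M),\mu\theta\sqcup\sigma(X))\le\varepsilon'\mu.$$

The hypothesis on $W-M$ gives $e_{ij}(M)=P_{ij}|V_i||V_j|+o(\mu^2)$. Thus $e_{ij}(M-\widetilde P)=(s_is_jv_{ij}+o(1))\mu^2$. This forces $P_{ij}\in[0,1]$, and by (A1),
$$\sum_{i,j\ge1}|e_{ij}(X)-s_is_jv_{ij}\mu^2|\le\varepsilon'\mu^2.\tag{3}$$

*Tiles.* In the sparse case $\operatorname{rank}X\le n$. After a rotation and the addition or deletion of zero rows, we may assume that label $0$ has exactly $n$ indices.

Since $M$ has zero diagonal, each block trace of $X$ has modulus at most $\sqrt{R_n}\mu$. Subtracting scalars to remove these traces changes $X$ by $o(\mu)$. Lemma 1 now gives a mosaic $Y$ of mesh $o(\mu)$.

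Replace $s,P,\beta$ by close rational values, with each $s_i$ slightly decreased. Scale down any block of $Y$ that exceeds the bound of Definition 2. By (3) and $(\sqrt x-\sqrt y)^2\le|x-y|$, this costs $\varepsilon'\mu$. The result is $\varepsilon'$-feasible. ∎

### Step 3: Nearly two-valued character sums

Call an element of a finitely generated abelian group *primitive* if some homomorphism to $\mathbb Z$ sends it to $1$. For $0<p<1$, let $Z_p=\{1-p,-p\}/\sqrt{p(1-p)}$.

**Lemma 2.** *For all $p\in(0,1)$ and $\delta>0$ there is $h$ such that, for every large real $t$, the following exist: a finitely generated abelian group $\Gamma$, a homomorphism $\ell:\Gamma\to\mathbb Z$, and a set $\Lambda=-\Lambda$ of $(1+o(1))t$ primitive elements with $0<|\ell|\le h$ on $\Lambda$. Moreover, for a Haar-random character $\zeta$ of $\Gamma$,*
$$\mathbb E\operatorname{dist}\Big(t^{-1/2}\sum_{\gamma\in\Lambda}\zeta(\gamma),\,Z_p\Big)^2\le\delta.$$

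*Proof.* Let $f:\mathbb R/\mathbb Z\to Z_p$ be even, with mean $0$ and mean square $1$. The function $f(z_0+\sum_{i=1}^D\sin2\pi z_i)$ is real and even, so its Fourier coefficients are real and even. The coefficient at $(j,j_1,\dots,j_D)$ is $\hat f(j)\prod_ib_j(j_i)$, where $b_j$ is the Fourier transform of $e(j\sin2\pi z)$.

For $j\ne0$, this last function has least period $1$. So $|b_j|^2$ is a probability distribution whose support generates $\mathbb Z$. As $D\to\infty$, $D$ independent samples from it have greatest common divisor $1$ with probability tending to $1$. The squared mass on non-primitive frequencies therefore tends to $0$.

Truncating and renormalizing, we obtain
$$g(z)=\sum_{j=1}^m2c_j\cos(2\pi\alpha_j\cdot z),\qquad2\sum c_j^2=1,\qquad\mathbb E\operatorname{dist}(g,Z_p)^2<\delta.$$
Here $c_j\ne0$, and the $\alpha_j\in\mathbb Z^{D+1}$ are primitive, pairwise nonparallel, and have nonzero first coordinate. Let $\ell$ be the first coordinate and $h=\max|\ell(\alpha_j)|$.

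For $1\le i\le m$, choose an integer vector $y_i$ orthogonal to $\alpha_i$ and to no other $\alpha_j$. Let $y_0$ be the first basis vector. Put $\varsigma_i=\operatorname{sign}c_i$ and $\varsigma_0=\prod_{i\ge1}\varsigma_i$. For a large real $u$, choose primes $q_0\sim u$ and $q_i\sim u/|c_i|$.

On $\mathbb F_{q_i}^2$, let $Q_i$ be the form $x_1x_2$ if $\varsigma_i=1$, and the norm form of $\mathbb F_{q_i^2}$ otherwise. Then $\sum_xe(aQ_i(x)/q_i)=\varsigma_iq_i$ for all $a\not\equiv0$. Define
$$\Sigma_i(a)=\{(ax,aQ_i(x)):x\in\mathbb F_{q_i}^2\},\qquad\Gamma=\mathbb Z^{D+1}\oplus\bigoplus_{i=0}^m\mathbb F_{q_i}^3,$$
$$\Lambda=\bigcup_{\alpha\in\{\pm\alpha_1,\dots,\pm\alpha_m\}}\{\alpha\}\times\prod_{i=0}^m\Sigma_i(\alpha\cdot y_i).$$
Note that $\Sigma_i(0)$ is a single point. With $\pi_j=\prod_{i\ne j}q_i$, we have $|\Lambda|=2\sum_{j\ge1}\pi_j^2\sim\text{const}\cdot u^{2m}$ and $\varsigma_j\pi_j/\sqrt{|\Lambda|}\to c_j$. Choose $u$ so that $|\Lambda|\sim t$.

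Let $z$ be the torus component of $\zeta$. Let $\mathcal E$ be the event that $\zeta$ is nontrivial on the last coordinate of every $\mathbb F_{q_i}^3$. Its probability tends to $1$. On $\mathcal E$, completing the square shows that for $a\not\equiv0$ the sum of $\zeta$ over $\Sigma_i(a)$ is $\varsigma_iq_ie(a\vartheta_i)$, with $\vartheta_i$ independent of $a$ and $z$. Hence
$$\sum_{\gamma\in\Lambda}\zeta(\gamma)=\sum_{j=1}^m2\varsigma_j\pi_j\cos\Big(2\pi\alpha_j\cdot\big(z+\textstyle\sum_i\vartheta_iy_i\big)\Big).$$
After division by $\sqrt{|\Lambda|}$, this is uniformly within $o(1)$ of a translate of $g$.

The normalized sum has mean square $1$, both unconditionally and given $\mathcal E$. So the complement of $\mathcal E$ contributes $o(1)$ to the expectation in the lemma. ∎

### Step 4: Realizing a mosaic inside a block model

**Proposition 2.** *Fix a block model with rational $s_i$ summing to $1$, an integer $K$, and $\delta>0$. There is $\eta>0$ such that the following holds for large $n$. If a $K$-mosaic $Y$ of mesh at most $\eta n$ fits the model at size $n$ with deficiency $\Delta$, then some graph $A$ on $n$ vertices satisfies*
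$$d(\sigma(A-\bar P),\sigma(Y))\le\sqrt\Delta+\delta n,\qquad d(\sigma(A),n\theta(s,P)\sqcup\sigma(Y))\le\sqrt\Delta+\delta n.$$
*A program depending only on the fixed data builds $A$ in time $O(n^3)$.*

*Proof.* It suffices to obtain the error $O(\sqrt\delta)n$ with an absolute constant. Take $h$ from Lemma 2, valid for all values $P_{ij}$ and $1-P_{ij}$ in $(0,1)$. Fix a prime $r>\max(h,K)$.

**(a) Finitely many shapes.** Put $C^2=K/(\delta\min s_i)$. Write each tile as $r^u\sqrt n\,T$, where $u\ge0$ is the least integer giving $\|T\|\le rC$. If $u>0$ then $\|T\|>C$, so these tiles have $\sum r^{2u}\le n/C^2$. Over all tiles, therefore,
$$\sum r^{2u}n_i(T)\le(1+\delta)s_in,\qquad r^{2u}\le\eta^2n.$$

Round the entries of each $T$ toward zero to multiples of $\delta/K$, and discard zero tiles. This changes $Y$ by at most $2\delta n$. The *shapes* $T$ now lie in a fixed finite set.

Let $m_{T,u}$ be the multiplicities and $w_T=n^{-1}\sum_um_{T,u}r^{2u}\le2$. Round $(1-2\delta)w_T$ down to a value $w_T'$ on a fine fixed grid. Then
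$$\sum_Tw_T'n_i(T)\le(1-\delta)s_i,\qquad\sum_Tw_T'e_{ij}(T)\le(1-\delta)s_is_jv_{ij},\tag{4}$$
and $\sum w_T'\|T\|^2\ge\|Y\|^2/n^2-O(\delta)$.

There are finitely many possible vectors $w'$. Parts (b) and (c) depend on $w'$ but not on $n$. We ignore shapes with $w'_T=0$.

**(b) A pattern for each shape.** An *edge* of $T$ is a pair $e=\{a,a'\}$ with $T_e\ne0$. Let $p_e$ and $v_e$ be the values of $P$ and $v$ at its labels. By (4), $v_e>0$.

Fix a large integer $b$. Apply Lemma 2 with $t=b^2v_e/T_e^2$, taking $p=p_e$ if $T_e>0$ and $p=1-p_e$ otherwise. We obtain $\Gamma_e,\ell_e,\Lambda_e$ such that $f_e(\zeta)=(T_e/b)\sum_{\gamma\in\Lambda_e}\zeta(\gamma)$ satisfies
$$\mathbb E\operatorname{dist}(p_e+f_e,\{0,1\})^2\le\delta,\qquad|\Lambda_e|=(1\pm\delta/2)\,b^2v_e/T_e^2.\tag{5}$$
Choose $J\ge2$ so that, on the range of every $f_e$, the function $\operatorname{dist}(p_e+\cdot,\{0,1\})^2$ is within $\delta$ of a polynomial of degree at most $J$.

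Let $\Lambda_e^+$ contain one element of each pair $\pm\gamma$ in $\Lambda_e$. With tensor products over $\mathbb Z$, put
$$I_T=\prod_e\Lambda_e^+,\qquad\Gamma_T=\bigotimes_e\Gamma_e,\qquad\ell=\bigotimes_e\ell_e,\qquad\chi_\alpha=\bigotimes_e\alpha_e\quad(\alpha\in I_T).$$
Contract with homomorphisms that send the factors $\alpha_e$ to $1$. This shows three things:

- each $\chi_\alpha$ is primitive;
- the elements $\pm\chi_\alpha$ are all distinct;
- letting one factor of $\chi_\alpha$ vary gives an injective homomorphism $\Gamma_e\to\Gamma_T$.

Also, $\ell(\chi_\alpha)$ is nonzero and has no prime factor above $h$.

Define a graph $H_T$ with vertices $x_a(\alpha)=(a,(\alpha_e)_{e\not\ni a})$, labelled as $a$ is. Join $x_a(\alpha)$ to $x_{a'}(\alpha)$ whenever $e=\{a,a'\}$ is an edge of $T$. Every other edge of $T$ misses $a$ or $a'$. So this edge of $H_T$ determines all coordinates of $\alpha$ except $\alpha_e$, and it does not depend on $\alpha_e$. In particular, $H_T$ has $2|I_T|/|\Lambda_e|$ edges over $e$.

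**(c) Packing the patterns.** For $\alpha\ne\alpha'$, use primitivity to split $\Gamma_T=\mathbb Z\chi_\alpha\oplus\Gamma'$. The $\Gamma'$-component of $\chi_{\alpha'}$ is nonzero. Call these components *marked*, together with all nonzero sums of at most $J$ elements $\pm\chi_\alpha$.

Choose $\nu$ divisible by $b$ and by the denominators of the $s_i$, such that no marked element lies in $\nu\Gamma_T$. This is possible because the groups are finitely generated. Let $G=(\mathbb Z/\nu)^D$. A uniformly random homomorphism $L:\Gamma_T\to G$ sends $\chi_\alpha$ to a uniform element. It sends a marked element to any given value with probability at most $2^{-D}$. By the splitting, the same bound holds for $L\chi_{\alpha'}$ conditionally on $L\chi_\alpha$.

Let $B$ be a set of size $|G|/b^2$, with $s_i|B|$ points labelled $i$. A *placement* of $T$ consists of a label-preserving injection $\iota:V(H_T)\to B$, a homomorphism $L$, and one of $\lceil W_T\rceil$ tokens reserved for $T$, where
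$$W_T=w'_T|B||G|/(2|I_T|).$$
It *occupies* its token, the *pairs* of $B$ that are images of edges of $H_T$, and the *slots* $(\iota x_a(\alpha),\{\pm L\chi_\alpha\})$. These sets form a hypergraph with edges of bounded size.

Spread weight $W_T$ uniformly over the placements of $T$, and let $D\to\infty$. A token has load at most $1$. By (4) and (5), the loads of a slot labelled $i$ and of a pair labelled $i,j$ are at most
$$\sum_T\frac{w_T'n_i(T)}{s_i}<1\qquad\text{and}\qquad\frac{1+o(1)}{1-\delta/2}\sum_T\frac{w_T'e_{ij}(T)}{s_is_jv_{ij}}<1.$$
Pairs with $v_{ij}=0$ are unused.

Now $W_T=\Theta(|B|^2)$. A random placement occupies two given pairs, or a pair and a slot, or slots at two different points, with probability $O(|B|^{-3})$. It occupies two given slots at one point with probability $O(2^{-D}|B|^{-2})$. The joint load of a token and another vertex is at most $1/W_T$. So all joint loads tend to zero.

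Discard the placements whose $L$ kills a marked element. They carry a fraction $O(2^{-D})$ of the weight. Theorem A gives $(1-o(1))\sum W_T$ disjoint placements, and the tokens allow at most $\lceil W_T\rceil$ of shape $T$. Fix $D$ so large that each shape has $(1\pm\delta)W_T$ of them.

**(d) All scales at once.** By the prime number theorem, there are a prime $Q>r$, bounded independently of $n$, and an integer $U$ such that
$$(1-\delta)n\le n':=|B||G|Q^2r^{2U}\le n.$$
Put $q_0=Q$ and $q_1=\dots=q_U=r$. Let $\Omega=\prod_{i=0}^U(\mathbb Z/q_i)^2$, with points $\omega=((\xi_i,\xi_i'))_i$. For small $\eta$, every $u$ that occurs satisfies $r^{2u}\le\delta r^{2U}$.

A *word of height $u$* is a sequence $w=((y_i,z_i))_{0\le i\le U-u}$ with $(y_i,z_i)\in(\mathbb Z/q_i)^2$. For $1\le a\le K$, define
$$S_{w,a}=\{\omega:\xi_i=y_i+az_i\text{ for }i\le U-u\},\qquad\vartheta_w(\omega)=\sum_{i\le U-u}z_i\xi_i'/q_i.$$
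Then $|S_{w,a}|=r^u|\Omega|^{1/2}$. If neither of $w,w'$ is a prefix of the other, then:

1. For $a\ne a'$, the rectangles $S_{w,a}\times S_{w,a'}$ and $S_{w',a}\times S_{w',a'}$ are disjoint.
2. For $j$ coprime to $Qr$, the vectors $1_{S_{w,a}}e(j\vartheta_w)$ and $1_{S_{w',a}}e(j\vartheta_{w'})$ are orthogonal.

To see this, take a position $i$ where the words differ. For the first claim, $y_i+az_i$ and $y_i+a'z_i$ determine $(y_i,z_i)$. For the second, either the supports are disjoint, or the values $z_i$ differ and the sum over $\xi_i'$ vanishes.

A word of height $u$ is a prefix of $r^{2u}$ of the $|\Omega|$ words of height $0$. By Kraft's inequality, each shape has a prefix-free set containing $\lfloor m_{T,u}|\Omega|/(w_Tn)\rfloor$ words of height $u$. These words have $\sum r^{2u}\ge(1-2\delta)|\Omega|$.

Our vertex set is $B\times G\times\Omega$, with labels inherited from $B$. For each chosen placement, each word $w$ of its shape, each $\alpha\in I_T$, each sign, and each index $a$ of $T$, define
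$$\phi_a(x,g,\omega)=\frac{1[x=\iota x_a(\alpha)]\,1[\omega\in S_{w,a}]}{\sqrt{|G||S_{w,a}|}}\ e\Big(\pm\Big(\frac{L\chi_\alpha\cdot g}{\nu}+\ell(\chi_\alpha)\vartheta_w(\omega)\Big)\Big).$$
These vectors are orthonormal. Two that differ only in $w$ are orthogonal by claim 2. Any other two have different points $x$ or different characters of $G$, because placements have disjoint slots and $L$ separates the $\pm\chi_\alpha$.

Summing over placements, words, $\alpha$ and signs, put
$$Z=\sum r^u\sqrt{n'}\sum_{a,a'}T_{aa'}\,\phi_a\phi_{a'}^*.$$
The two signs give conjugate terms, so $Z$ is real and symmetric. Apart from zeros, it is unitarily equivalent to a direct sum of tiles $r^u\sqrt{n'}\,T$. The multiplicity of each is at most
$$2|I_T|(1+\delta)W_T\,\frac{m_{T,u}|\Omega|}{w_Tn}\le m_{T,u}.$$
The lower bounds on the numbers of placements and words give $\|Z\|^2\ge\|Y\|^2-O(\delta)n^2$. Therefore
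$$d(\sigma(Z),\sigma(Y))=O(\sqrt\delta)n,\qquad\|Z\|_{\rm op}\le\eta n.\tag{6}$$

**(e) Rounding.** Consider the entry of $Z$ at $((x,g,\omega),(x',g',\omega'))$. If the pair $\{x,x'\}$ is occupied, it determines a placement, an edge $e=\{a,a'\}$, and all of $\alpha$ except $\alpha_e$. Call the entry *covered* if, in addition, $(\omega,\omega')\in S_{w,a}\times S_{w,a'}$ for some word $w$ of that shape. This word is unique by claim 1.

Uncovered entries are zero. Since $r^u\sqrt{n'}/(|G||S_{w,a}|)=1/b$, a covered entry equals $f_e(\zeta)$, where
$$\zeta(\gamma)=e\big(L\tilde\gamma\cdot(g-g')/\nu+\ell(\tilde\gamma)(\vartheta_w(\omega)-\vartheta_w(\omega'))\big)$$
and $\tilde\gamma$ is $\chi_\alpha$ with its factor $\alpha_e$ replaced by $\gamma$.

Let $g$ alone vary. For every nonzero sum $\gamma$ of at most $J$ elements of $\Lambda_e$, the element $\tilde\gamma$ is marked, so $\zeta(\gamma)$ averages to zero. Thus the first $J$ moments of the entry are those of $f_e$ under Haar measure. By (5), the average of $\operatorname{dist}(p_e+f_e,\{0,1\})^2$ is at most $3\delta$, and the average of $f_e^2$ is at most $(1+\delta)v_e$.

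At an uncovered entry, $\operatorname{dist}(P_{ij},\{0,1\})^2\le v_{ij}$. The sum of $v_{ij}$ over uncovered entries is at most
$$\sum_{ij}s_is_jv_{ij}n^2-\|Z\|^2/(1+\delta)\le\Delta+O(\delta)n^2.$$

Let $A$ be obtained from $\bar P+Z$, on these $n'$ vertices, by rounding each off-diagonal entry to the nearer of $0$ and $1$ and clearing the diagonal. Then $\|A-\bar P-Z\|^2\le\Delta+O(\delta)n^2$. Add $n-n'$ isolated vertices. Both conclusions follow from (6), (A1) and (A3), once $\eta$ is small.

The finitely many outcomes of (b) and (c) are stored in the program. It chooses the words greedily, shortest first, and evaluates each entry to a fixed precision. ∎

### Step 5: Sparse graphs and conclusion of the proof

**Proposition 3.** *Fix a skeleton and $\varepsilon$. There is $\eta>0$ such that, far along a dense or sparse sequence, every $\varepsilon$-feasible mosaic $Y$ of mesh at most $\eta\mu$ yields a graph $A$ on $n$ vertices with*
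$$d(\sigma(A),\mu\theta\sqcup\sigma(Y))\le\varepsilon'\mu.$$
*A fixed program builds $A$ in time $O(n^3)$.*

*Proof.* In the dense case, normalize $s$, apply Proposition 2 on $\lceil\mu\sum s_i\rceil$ vertices, and add isolated vertices. In the sparse case we take a disjoint union of three parts.

*The list $\beta$.* Each pair $\pm\beta_j\mu$ is realized, up to $O(1)$, by a balanced complete bipartite graph.

*Heavy tiles.* Put $t(T)=\|T\|^2/\operatorname{ord}T$. Call a tile *heavy* if it uses a nonzero label or if $t(T)>\varepsilon^2\mu$. Heavy tiles have total order at most $(K\sum s_i+4/\varepsilon^2)\mu$.

Add a block $0$ to the model, with $s_0$ a large integer. For $0\le j\le k$, let $P_{0j}$ be the least point of a fine fixed grid in $[0,1/2]$ for which $s_0s_jv_{0j}\mu^2$ is at least the value of $e_{0j}$ on the heavy tiles. This adds at most $\varepsilon\mu^2$ to the deficiency.

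Since $s_0s_jv_{0j}\le5$, we have $s_0s_jP_{0j}^2\le100/(s_0s_j)$. So for large $s_0$, the new block changes $\theta(s,P)$ by at most $\varepsilon$. Only finitely many enlarged models occur. Proposition 2 realizes the model together with the heavy tiles on $O(\mu)$ vertices.

*Light tiles.* Let $t_0$ be a large constant. Discard the other tiles with $t(T)<t_0$, at squared cost $t_0n=o(\mu^2)$. Group the rest according to $t(T)\in[t,(1+\varepsilon)t)$, where $t=t_0(1+\varepsilon)^j$. Put
$$n_t=\Big\lceil\frac{(1+\varepsilon)t}{\varepsilon(1-\varepsilon)}\Big\rceil.$$
Cut each group into batches of total order in $(n_t-K,n_t]$. Discard the one incomplete batch, whose squared norm is $O(t^2/\varepsilon)$. These losses sum to $O(\varepsilon^2\mu^2)$.

A full batch $Y'$ fits the one-block model of density $\varepsilon$ at size $n_t$. Its deficiency is $O(\varepsilon^2n_t^2)$ and its mesh is $O(\sqrt{Kn_t})$. For large $t_0$, Proposition 2 with $\delta=\varepsilon$ gives a graph whose spectrum is within $O(\varepsilon n_t)=O(\sqrt\varepsilon)\|Y'\|$ of $\sigma(Y')$. This bound absorbs the extra eigenvalue $\varepsilon n_t$. The squared errors sum to $O(\varepsilon)\mu^2$.

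The union has at most $(1+\varepsilon)n+O(\mu)$ vertices. Use (A4), or add isolated vertices, to reach exactly $n$. ∎

**Proof of Theorem 1.** Suppose that no constant works for some $\varepsilon_0$, and take counterexamples with $C_{\varepsilon_0}\to\infty$. Put $\mu=\|M\|$. Comparison with the empty graph shows that $\|M\circ M-M\|_{\rm op}+\sqrt n=o(\mu)$. Pass to a dense or a sparse subsequence. Propositions 1 and 3 and (A2) give graphs with $\|\sigma(A)-\sigma(M)\|\le\varepsilon'\mu$. For small $\varepsilon$ this is a contradiction. ∎

**Proof of Corollary 2.** Put $\mu=\|\bar\lambda\|$ and let $R_n\to\infty$ slowly. Realize the positive entries among the first $R_n$ by disjoint cliques. These use $O(\sqrt{R_n}\mu+R_n)=o(n)$ vertices and cause an error $o(\mu)$.

Replace those entries by zero. The remaining vector has all entries $o(\mu)$. Its sum is $O(\sqrt{R_n}\mu)$, so centring it costs $o(\mu)$. Apply Lemma 1 to the corresponding diagonal matrix, with all labels $0$. Then apply Proposition 3 with $k=0$ and $\beta$ empty. Add the cliques and remove $o(n)$ vertices by (A4). Since $\varepsilon$ is arbitrary, the corollary follows. ∎

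## C. Proof of Theorem 2

Round the input to multiples of $1/n$.

**Claim.** *There is an absolute $c$ with the following property. For every rational $\varepsilon$ and every sequence of inputs with $n\to\infty$, some program runs in time $O(n^c)$ and has excess error at most $\varepsilon'(\|\lambda\|+\sqrt n)$ along a subsequence.*

The claim implies the theorem. Run each of the first $n$ programs for $n^{c+1}$ steps. Among the empty graph and the $n$-vertex graphs produced, return the best, computing distances within $1/n$. If the relative excess error stayed bounded away from zero along some sequence of inputs, the claim would supply a better program, which the loop eventually runs to completion.

To prove the claim, let $A^*$ be optimal, so that $\|A^*\|\le2\|\lambda\|$. Along a subsequence, one of two cases holds.

*Diverging degree.* If $\|A^*\|^2/n\to\infty$, put $M=A^*$ and $n_1=n$, and let $A_0$ have no vertices.

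*Bounded average degree.* Otherwise, we may assume that the degree distribution converges to a law with finite mean. Choose a constant $D$, and $D_n\to\infty$ slowly, such that at most $\varepsilon n$ edges meet vertices with degree in $(D,D_n]$. Delete those edges.

Let $M$ consist of the remaining edges that meet a vertex of original degree above $D_n$, and let $A'$ consist of the others. Then $\operatorname{rank}M=o(n)$ and $\|A'\|_{\rm op}\le D$. By (A3),
$$d(\sigma(A^*),\sigma(M)\sqcup\sigma(A'))\le\varepsilon'\sqrt n.$$

Put $n_1=\operatorname{rank}M+\lceil n^{3/4}\rceil$. Along a subsequence, the empirical spectral distributions of $A'$ converge on $[-D,D]$. Fix one graph $A'$ far along it, and let $A_0$ consist of as many copies of it as fit on $n-n_1$ vertices. Then $d(\sigma(A_0),\sigma(A'))\le\varepsilon\sqrt n$ eventually.

If $\|M\|=o(\sqrt n)$ along a subsequence, the graph $A_0$, padded with isolated vertices, suffices. Otherwise $\|M\|\asymp\sqrt n$, and $(n_1,\|M\|)$ is a sparse sequence.

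*The linear program.* In both cases, apply Proposition 1 with $n_1$ in place of $n$, and round $\mu=\|M\|$ up to an integer. Discard tiles of norm below $1$, at cost $\sqrt{n_1}=o(\mu)$. Write the others as $2^uT$ with $1\le\|T\|<2$, and round the entries of $T$ toward zero to multiples of $\varepsilon/K$.

We obtain a $10\varepsilon$-feasible mosaic $Y$. For any fixed $\eta>0$, its tiles eventually come from a catalogue of $O(\log n)$ items $2^uT$, with $T$ in a fixed finite set and $1\le2^u\le\eta\mu/2$. The list
$$\sigma(A_0)\sqcup\mu\theta\sqcup\sigma(Y)\tag{7}$$
has length at most $n$. By (A2), after padding to length $n$ and sorting, it is within $\varepsilon'(\|\lambda\|+\sqrt n)$ of $\sigma(A^*)$.

The program stores the skeleton and the graph used to form $A_0$. It tries all integers $n_1,\mu\le n$, with time limit $O(n^3)$ on each call to Proposition 3, and keeps the best output.

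For each choice, treat the multiplicities of the catalogue items as nonnegative real variables. The conditions for $10\varepsilon$-feasibility are linear in them. The list (7), padded with zeros, becomes a measure of mass $n$ that depends affinely on them. Minimize its quadratic transport cost to the counting measure of $\lambda$, jointly over multiplicities and transport plans. This is a linear program of polynomial size. The finitely many eigenvalues of the shapes and of the skeleton may be replaced by fixed rational approximations, at cost $\varepsilon\mu$.

For integer multiplicities, the transport distance is the Euclidean distance between the sorted lists. So for the correct $n_1$ and $\mu$, the optimal distance is at most $\|\sigma(A^*)-\lambda\|+\varepsilon'(\|\lambda\|+\sqrt n)$.

Round the optimal multiplicities down. This removes less than one copy of each item. By a geometric sum, the squared norm removed is $O(\eta^2\mu^2)\le\varepsilon\mu^2$ for small $\eta$. The transport distance therefore changes by at most $\sqrt\varepsilon\mu$, and the mosaic is $11\varepsilon$-feasible. Proposition 3 realizes it on $n_1$ vertices. Adding $A_0$ and isolated vertices, and using (A2), proves the claim. ∎

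## D. Proof of Theorem 3

Consider a game with $q\ge2$ questions. Use as labels the $k$ pairs $i=(x,a)$ of a question and an answer. A *table* is a symmetric array $c_{ij}\ge0$ that sums to $1$ over the answers to each pair of questions, and vanishes for distinct answers to the same question. It is *quantum* if $c_{ij}=\operatorname{tr}(\Pi_i\Pi_j)/D$ for orthogonal projections on some $\mathbb R^D$ that sum to the identity for each question. Complex projections give the same tables, by doubling the dimension.

The winning probability is a rational linear function of the table. We use $\mathrm{MIP}^*=\mathrm{RE}$ [11] in its synchronous form: *from a Turing machine one can compute a game whose supremal winning probability over quantum tables is $1$ if the machine halts, and at most $1/2$ otherwise.*

For a rational table with positive diagonal, put $s_i=c_{ii}/q$. Put $P_{ij}=0$ when $i$ and $j$ have the same question. Otherwise define $P_{ij}\le1/2$ by $s_is_jv_{ij}=\tau c_{ij}$, for a small rational $\tau>0$.

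Graphs following this model have $e_{ij}(A-\bar P)=(s_is_jv_{ij}+o(1))n^2$, so $\|A-\bar P\|^2\sim\tau q(q-1)n^2$. By Ky Fan's principle,
$$\sum_{j\le n/q}\lambda_j(A)=q^{-1}\max_R\langle A-\bar P,\,qR-I\rangle+O(n),$$
where $R$ ranges over orthogonal projections of rank $\lfloor n/q\rfloor$. Also $\|qR-I\|^2\sim(q-1)n$. Therefore
$$\varrho(c)=\frac{\sqrt q\,\kappa_q(s,P)}{(q-1)\sqrt\tau}\le1$$
is the best limiting cosine of the angle between $A-\bar P$ and a matrix $qR-I$.

**(i)** *If $c$ is entrywise within $\delta$ of a quantum table $c'$, then $\varrho(c)\ge1-C\sqrt\delta$, with $C$ computable from $k$.*

For each question $x$, let $U_x$ be an orthogonal matrix whose rows form bases of the ranges of its projections, labelled accordingly. Stack these into a matrix $U$. Since $U^\top U=qI$, the matrix $T=UU^\top-I$ is a tile of the form $qR-I$. It has $n_i(T)=Dc_{ii}'$, and $e_{ij}(T)=Dc'_{ij}$ for different questions. Its blocks for equal questions vanish.

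Take $\lfloor n/(qD)\rfloor$ copies of $\sqrt{\tau qn}\,T$. Each row has squared norm $\tau q(q-1)n$. Delete at most $2\delta n$ indices per label so that $n_i\le s_in-n^{2/3}$. Scale down the blocks that are too large. Then add $O(\sqrt n)$ tiles of order two, with entries $n^{3/4}$, to make the deficiency $o(n^2)$.

These operations change the matrix by $O_k(\sqrt{\tau\delta})n$, with an explicit constant. Apply Proposition 2 with accuracy tending slowly to zero. The resulting graphs follow the model, and (i) follows.

**(ii)** *If $\varrho(c)\to1$ along a sequence of tables, then their distance to the quantum tables tends to zero.*

For each table choose a nearly optimal graph of sufficiently large order. A multiple $X$ of $A-\bar P$ then satisfies $\|X-(qR-I)\|^2=o(n)$. It has $e_{ij}(X)=(c_{ij}+o(1))n/q$ for different questions, and $e_{ij}(X)=o(n)$ for equal questions.

Write $qR=UU^\top$, where $U$ has $D=\lfloor n/q\rfloor$ columns. Its block $U_x$ for question $x$ has $D+O(k)$ rows, and satisfies $\|U_x\|_{\rm op}\le\sqrt q$ and $\|U_xU_x^\top-I\|^2=o(n)$. After adjusting $O(k)$ rows, polar decomposition puts $U_x$ within $o(\sqrt n)$ of an orthogonal matrix. The labelled rows of these orthogonal matrices define projections whose table is $c+o(1)$. This proves (ii).

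Now suppose that $\kappa_q$ were computable. For each $m\ge8k^2$, compute a finite $1/m$-net of the set of tables, consisting of rational tables with positive diagonal. Keep those with winning probability at least $3/4$.

If the machine halts, then by (i) each of these lists contains a table with $\varrho\ge1-C/\sqrt m$. If it does not halt, then by (ii) $\varrho$ is bounded away from $1$ on all the lists. For large $m$ we could then certify that $\varrho<1-C/\sqrt m$ on the whole list. Non-halting would be recursively enumerable, which is false. ∎

## References

[1] D. Ferguson and F. G. Meyer, Theoretical analysis and computation of the sample Fréchet mean for sets of large graphs based on spectral information, arXiv:2201.05923.

[2] D. Ferguson and F. G. Meyer, On the number of edges of the Fréchet mean and median graphs, arXiv:2105.14397.

[3] F. G. Meyer, The best Soules basis for the estimation of a spectral barycentre network, arXiv:2502.00038.

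[4] L. Lovász, *Large Networks and Graph Limits*, American Mathematical Society, 2012.

[5] V. Nikiforov, Remarks on the energy of regular graphs, arXiv:1604.04275.

[6] B. Szegedy, Limits of kernel operators and the spectral regularity lemma, *European J. Combin.* 32 (2011).

[7] M. Fickus, D. G. Mixon and J. C. Tremain, Steiner equiangular tight frames, *Linear Algebra Appl.* 436 (2012).

[8] OpenAI, Asymptotically minimal maxima of real Littlewood polynomials, preprint, September 2026.

[9] J. Kahn, A linear programming perspective on the Frankl–Rödl–Pippenger theorem, *Random Structures Algorithms* 8 (1996).

[10] L. A. Levin, Universal sequential search problems, *Problems Inform. Transmission* 9 (1973).

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, MIP\* = RE, arXiv:2001.04383.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
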